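# The Price of Anarchy between the Simple-Minded and the Smart Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilateral network formation in Kliemann's adversary model, with $n$ players and link cost $\alpha$. The price of anarchy is known to be $O(1)$ when a uniformly random link is destroyed (if $\alpha>\frac12$), and $\Theta(1+n/\alpha)$ when a most damaging link is destroyed (if $\alpha>2$ and $n\ge9$). We ask how accurately the adversary must aim before equilibria become inefficient. Our adversary destroys a bridge with probability proportional to the $\beta$-th power of the number of player pairs that it separates.

For every fixed $\beta>0$, the price of anarchy jumps by a power of $n$ while $\alpha$ changes by a constant factor around $\sqrt n$. For $\beta=1$ it is $\Theta(1)$ if $\alpha\le\sqrt n/600$, and $\Theta(1+n/\alpha)$ if $\alpha\ge150\sqrt n$. We give tight bounds in both ranges for all $\beta\le1$, and in the second range for all $\beta$. We also determine the order of the worst case over $\alpha$ for every $\beta\ge0$. It is $n^{\beta/2}$ for $\beta\le1$, stays at $\sqrt n$ for $1\le\beta\le\sqrt n$, and reaches $n$ only when $\beta=\Omega(n\log n)$.

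## 1 Network Formation

In the adversary model [7, 8], $n$ players build a network, and afterwards an adversary destroys one link at random. The distribution may depend on the network and is known to the players. A player pays for her links and for the expected number of players she can no longer reach. Under bilateral link formation, a link needs the agreement of both endpoints and costs each of them $\alpha$. The price of anarchy compares the most expensive equilibrium with the cheapest network.

Two adversaries are well understood. The *simple-minded* one picks a link uniformly, and its price of anarchy is $O(1)$ for $\alpha>\frac12$ [9]. The *smart* one picks a link that separates the most pairs, and its price of anarchy is $\Theta(1+n/\alpha)$ for $\alpha>2$ and $n\ge9$ [8].

The lower bound for the smart adversary uses three stars whose sizes are consecutive integers near $n/3$. The adversary has to tell these stars apart reliably, although the damages are almost equal. This suggests our question: *how accurately must the adversary aim before bilateral link formation becomes inefficient?*

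**Our Contribution.** We measure accuracy by an exponent $\beta\ge0$. The adversary $\mathcal A_\beta$ picks a bridge with probability proportional to the $\beta$-th power of the number of pairs it separates. On trees, $\mathcal A_0$ is the simple-minded adversary. On each fixed graph, $\mathcal A_\beta$ tends to the smart adversary as $\beta\to\infty$.

For $n\ge4$ we prove the following bounds on the price of anarchy (Theorems 8.3, 9.3 and 10.2). They hold for pairwise stability and for pairwise Nash equilibrium. The hidden constants do not depend on $n$, $\alpha$ or $\beta$.

| | $\alpha\le\sqrt n/600$ | $\alpha\ge150\sqrt n$ | worst case over $\alpha>0$ |
|---|---|---|---|
| $0\le\beta\le1$ | $\Theta(1)$ | $\Theta\big(1+\min\{\alpha^{\beta/(2-\beta)},\frac n\alpha\}\big)$ | $\Theta(n^{\beta/2})$ |
| $\beta>1$ | $O\big(\beta+\alpha^{(\beta-1)/(2\beta)}\big)$ | $\Theta(1+\frac n\alpha)$ | $\Theta\big(\min\{n,\sqrt n+\frac{\beta}{\ln(2+\beta/\sqrt n)}\}\big)$ |

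Consider the *proportional* adversary $\mathcal A_1$, whose analysis was left open in [9]. In the first range of $\alpha$, its price of anarchy is constant. In the second, it has the same order as for the smart adversary. So a constant factor in the link cost takes the price of anarchy from $\Theta(1)$ to $\Theta(\sqrt n)$.

The exponent $1$ is critical. For every fixed $\beta>1$, the price of anarchy is at least a positive power of $n$ already for $n^{1/3}\le\alpha\le\sqrt n/600$. In that range the $O$-entry of the table is tight for every fixed $\beta>\frac43$. We also give a tight bound for $\beta\ge5\ln n$ and $2\le\alpha\le\sqrt n/600$ (Theorem 10.1).

These bounds show that the dependence on accuracy is not monotone. For $\alpha=n^{2/5}$ and $n\to\infty$, the price of anarchy is $\Theta(1)$ at $\beta=1$, then $\Theta(n^{1/10})$ at $\beta=2$, and $\Theta(1)$ again at $\beta=5\ln n$. For the smart adversary it is $\Theta(n^{3/5})$.

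The threshold $\sqrt n$ has a short informal explanation for $\beta\le1$. Bypassing a bridge sends the adversary to the remaining bridges, so a central player refuses to help if a spare target of similar size exists. The players behind a spare target accept their position only if it is hit with probability $O(\alpha/n)$. We show that in a costly equilibrium, a constant fraction of the attack falls on a chain of $O(\alpha)$ bridges of almost equal damage. The spare target is about as attractive as each of these, so it is hit with probability $\Omega(1/\alpha)$. Together these force $\alpha^2=\Omega(n)$.

Sections 2 to 6 contain preparations and related work. Section 7 describes costly equilibria, and Sections 8 to 10 treat increasing values of $\beta$.

**Open Problems.** We have not optimized constants, and we do not know whether the jump occurs at a sharp multiple of $\sqrt n$. Below the threshold, our bounds are not tight in general if $1<\beta\le\frac43$, if $\beta>1$ is fixed and $\alpha<n^{1/3}$, or if $\beta$ is unbounded but smaller than $5\ln n$. For $\beta\ge5\ln n$ we leave open the range $\alpha<2$.

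## 2 Model Framework

Let $V$ be a set of $n\ge4$ players and let $\alpha>0$. As in [8, Sec. 10], we identify a strategy profile with the graph $G$ on $V$ that it builds. Player $v$ has cost
$$C_v(G)=\alpha\deg(v)+I_v(G),$$
where the *disconnection cost* $I_v$ is defined in Section 3. The *social cost* is $\sum_vC_v(G)$.

Consider the following conditions.

- **(Add)** For every missing link, adding it strictly increases the cost of at least one endpoint.
- **(Del)** No player can strictly decrease her cost by deleting one of her links.
- **(Del\*)** No player can strictly decrease her cost by deleting any set of her links.

A graph is *pairwise stable* (PS) if it satisfies (Add) and (Del). It is a *pairwise Nash equilibrium* (PNE) if it satisfies (Add) and (Del\*). The *price of anarchy* is the largest social cost of an equilibrium divided by the smallest social cost of any graph.

We prove upper bounds for PS graphs and lower bounds by constructing PNE. Hence every bound holds for both concepts. Constants in $O$, $\Omega$ and $\Theta$ are absolute, except that they may depend on $\beta$ where $\beta$ is called *fixed*.

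## 3 Adversary Model

Let $G$ be connected. For a bridge $e$, let $\nu_e\le n/2$ be the number of players in a smaller component of $G-e$. Destroying $e$ separates $\mathrm{sep}(e)=2\nu_e(n-\nu_e)$ ordered pairs. The *relevance* $\mathrm{rel}(e,v)$ is the size of the component of $G-e$ that does not contain $v$.

The adversary $\mathcal A_\beta$ destroys the bridge $e$ with probability
$$p_e=\frac{w(\nu_e)}{W},\qquad\text{where}\quad w(x)=\Big(\frac{x(n-x)}{n-1}\Big)^\beta,\quad W=\sum_{f\text{ bridge}}w(\nu_f).$$
We call $w(\nu_e)$ the *weight* of $e$, and we put $I_v(G)=\sum_ep_e\,\mathrm{rel}(e,v)$. All sums over links are over bridges. If there are none, then $I_v(G)=0$. If $G$ is disconnected, then $I_v(G)=\infty$, and such a graph violates (Add).

The function $w$ is nondecreasing on $[1,n/2]$, and $w(1)=1$. For $1\le x\le y\le n/2$ we have
$$(x/2)^\beta\le w(x)\le x^\beta,\qquad w(y)/w(x)\le(y/x)^\beta.\tag{1}$$

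If a link is added, or a non-bridge is deleted, then every bridge common to the old and the new graph keeps its two sides. It therefore keeps its weight and its relevances.

## 4 Related Work

Jackson and Wolinsky [6] in 1996 defined pairwise stability. Fabrikant et al. [4] in 2003 bounded the price of anarchy for unilateral network formation with distance costs, and Corbo and Parkes [2] in 2005 did so for the bilateral version.

Kliemann [7] in 2011 proved constant bounds for the simple-minded and the smart adversary under unilateral link formation. The extended version [8] from 2012 added the bilateral case, including the three-star construction. In 2013, Kliemann [9] obtained the constant bilateral bound for the simple-minded adversary with $\alpha>\frac12$, and named the proportional adversary as an open case.

Chauhan et al. [1] in 2016 combined link destruction with distance costs. Kliemann, Shirazi Sheykhdarabadi and Srivastav [10] in 2017 studied swap equilibria, which involve no link cost. Their uniform bridge destroyer is our $\mathcal A_0$. For vertex destruction, they suggested interpolating between the uniform and the extreme destroyer, to see when equilibria begin to contain cycles.

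Goyal et al. [5] in 2016 introduced a unilateral model with spreading attacks and immunization. Doubez, Lenzner and Wunderlich [3] in 2025 proved tight welfare bounds in that model for a class of attackers. They also found a tailored attacker that leads to worse equilibria than the welfare-minimizing one.

### Comparison with Our Results

To our knowledge, the only previous upper bound for $\mathcal A_\beta$ under bilateral link formation is the $O(1+n/\alpha)$ that follows from the general argument in [8, Sec. 6], and no superconstant lower bound was known.

We take the bridge tree from [7, 8]. From [9] we take the choice of its root and the idea of showing that bad behavior is confined to one path. The argument in [9] relies on the fact that, against the simple-minded adversary, a new link never makes another bridge more likely to be hit. This fails for $\mathcal A_\beta$, and Section 7 deals with the consequences. Proposition 9.1 is a variant of the three-star construction of [8].

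## 5 The Bridge Tree

Let $G$ be connected with at least one bridge. Deleting all bridges leaves the *bridgeless connected components*. They are the *nodes* of the *bridge tree*, whose edges are the bridges of $G$. Players in nodes at distance at least $2$ are nonadjacent.

Direct every bridge toward a larger side, and choose a sink as the *root*. Then exactly $\nu_e$ players lie below each bridge $e$. We identify paths in the bridge tree with their edge sets. A *root path* is a path that contains the root, possibly as an end. A *chain* is a path that runs downward. The values $\nu_e$ strictly decrease along a chain.

Let $P_v$ be the chain from the root to the node of player $v$. For a set $F$ of bridges put
$$p(F)=\sum_{e\in F}p_e,\qquad h(F)=\sum_{e\in F}p_e(n-2\nu_e),\qquad \mu_F=\frac{\sum_{e\notin F}p_e\nu_e}{1-p(F)}.$$
We set $\mu_F=0$ if $F$ contains all bridges. Write $\mu=\mu_\emptyset=\sum_ep_e\nu_e$, and note that $0\le h(F)\le n\,p(F)$.

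The relevance of $e$ for $v$ is $n-\nu_e$ if $e\in P_v$, and $\nu_e$ otherwise. Also, $e\in P_v$ holds for exactly $\nu_e$ players $v$. Hence
$$I_v=\mu+h(P_v),\qquad\sum_{e\in F}p_e\nu_e=\sum_{v\in V}p(P_v\cap F).\tag{2}$$

For nonadjacent players $u,v$, let $g(u,v)$ be the smaller of the two decreases in disconnection cost that $u$ and $v$ obtain by adding $\{u,v\}$. It may be negative. We call $G$ *$a$-saturated* if $g(u,v)<a$ for all such pairs. Condition (Add) says exactly that $G$ is $\alpha$-saturated.

**5.1 Proposition.** *Let $u,v$ be nonadjacent. Put $Z=P_u\cap P_v$, $A=P_u\setminus Z$, $A'=P_v\setminus Z$ and $P=A\cup A'$. Then*
$$g(u,v)=\min\{h(A),h(A')\}+(\mu-\mu_P)-h(Z)\frac{p(P)}{1-p(P)},\tag{3}$$
*where the last term is $0$ if $Z=\emptyset$.*

*Proof.* The new link puts exactly the bridges of $P$ on a cycle. The other probabilities are divided by $1-p(P)$. So both endpoints have new disconnection cost $\mu_P+h(Z)/(1-p(P))$, or $0$ if no bridge remains. Subtract this from the costs in (2). ∎

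**5.2 Lemma.** *Suppose there is a chain $S$ such that every chain disjoint from $S$ has probability at most $\alpha/(4n)$. Suppose also that $\mu_P>\mu-3\alpha/4$ for every path $P$. Then $G$ satisfies (Add).*

*Proof.* In (3), the chain $S$ meets at most one of $A$ and $A'$. So the minimum is at most $\alpha/4$, and $g(u,v)<\alpha$. ∎

Our constructions share a building block. An *$(\ell,s)$-broom at $x$* is a star on $s\ge2$ new players whose center is joined to $x$ by a new path with $\ell$ links, called the *handle*. In all our constructions the broom hangs below $x$. Its handle then has the values $\nu_e=s,\dots,s+\ell-1$. The links of its star are *pendant*, meaning that $\nu_e=1$.

## 6 A Simple Bound on the Price of Anarchy

The following facts are essentially in [8]. We put $\mu=0$ for bridgeless graphs.

**6.1 Proposition.** *A PNE always exists. The ratio of the social cost of a PS graph to the optimum is $\Theta(1+\mu/\alpha)$. In particular, the price of anarchy is $O(1+n/\alpha)$.*

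*Proof.* In the star all disconnection costs are at most $2$, so the star is a PNE for $\alpha>2$. An end of a path on all players has disconnection cost $n/2$, by symmetry. So the cycle is a PNE for $\alpha\le n/2$.

Let $G$ be PS. Take a spanning tree of $G$ and a maximal forest among the remaining links. The ends of any further link are joined by two edge-disjoint paths that avoid it. Deleting such a link would create no bridge and would save $\alpha$. Hence $G$ has between $n-1$ and $2(n-1)$ links.

The total disconnection cost $\sum_ep_e\,\mathrm{sep}(e)$ lies between $n\mu$ and $2n\mu$. The optimum lies between $2(n-1)\alpha$ and the cost $2n\alpha$ of the cycle. Finally, $\mu\le n/2$. ∎

## 7 The Structure of Costly Equilibria

### Heavy Bridges

In this subsection, $G$ is $a$-saturated for some $a>0$, and
$$\theta:=\mu-a\ge72a.$$
Call a bridge *heavy* if $\nu_e>\theta$. The set $H$ of heavy bridges is nonempty and forms a subtree containing the root.

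**7.1 Lemma.**

1. *$H$ has a node of degree at least $3$, and $n>3\theta$.*
2. *Every root path $P\subseteq H$ satisfies $\sum_{e\in P}p_e(\nu_e-\theta)<a$.*
3. *Let $A,A'\subseteq H$ be disjoint nonempty chains starting at the same node $z$, and let $Z$ be the chain from the root to $z$. If $q:=p(A)+p(A')\le\frac23$, then*
$$\min\{p(A),p(A')\}<15a/n+9\,p(Z)\,q.$$
4. *Let $z$ be a non-root node from which two heavy bridges $e,f$ descend, and let $Z$ be the chain from the root to $z$. Then $\nu_d>2\theta$ for all $d\in Z$, and $p_e\le p(Z)<a/\nu_e<a/\theta\le\frac1{72}$.*

*Proof.* Let $P$ be a root path whose end nodes contain a nonadjacent pair of players, one in each. Then (3) with $Z=\emptyset$ gives
$$\mu_P>\theta.\tag{4}$$
This applies to every root path with at least two edges. It also applies if $P$ consists of the only bridge of $G$, since $n\ge3$.

1\. Suppose that $H$ is a path. Then it is contained in a root path $P$ to which (4) applies: if $H$ is a single edge, extend it by an adjacent bridge if there is one. No heavy bridge lies outside $P$, so $\mu_P\le\theta$, a contradiction. Hence $H$ has a node of degree at least $3$. Three of the branches at that node contain more than $\theta$ players each.

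2\. All terms are positive. By part 1, we may therefore extend $P$ within $H$ until it has at least two edges. We have $\sum_ep_e(\nu_e-\theta)=a$, and by (4) the bridges outside $P$ contribute a positive amount to this sum.

3\. By part 1, and by part 2 applied to $Z\cup A$,
$$h(A)=(n-2\theta)p(A)-2\sum_{e\in A}p_e(\nu_e-\theta)>\tfrac n3\,p(A)-2a.$$
The same holds for $A'$. With $P=A\cup A'$ we have
$$\mu-\mu_P=\frac{\sum_{e\in P}p_e(\nu_e-\mu)}{1-q}\ge-\frac{aq}{1-q}\ge-2a.$$
Apply (3) to players at the lower ends of $A$ and $A'$. This gives
$$a>\tfrac n3\min\{p(A),p(A')\}-4a-3n\,p(Z)\,q,$$
which is the claim.

4\. Each $d\in Z$ has $\nu_d>\nu_e+\nu_f>\nu_e+\theta>2\theta$. Part 2 therefore gives $p(Z)\,\nu_e<a$. Since $w$ is nondecreasing, $p_e\le p_d\le p(Z)$. ∎

**7.2 Lemma.** *There is a root path $S\subseteq H$ with $\sum_{e\in H\setminus S}p_e\nu_e\le32a$. Moreover, $\sum_ep_e|\nu_e-\theta|\le65a$.*

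*Proof.* For each heavy bridge at the root, choose a chain of maximum probability in $H$ that starts with it. Name these chains $A_1,A_2,\dots$ in order of decreasing probability. Put $S=A_1\cup A_2$, or $S=A_1$ if there is only one. If $A_3$ exists, then $p(A_2)+p(A_3)\le\frac23$, and Lemma 7.1(3) gives $p(A_3)<15a/n$.

For a player $v$, consider the chain $Q_v=(P_v\cap H)\setminus S$, and assume it is nonempty. If it starts at the root, then $p(Q_v)\le p(A_3)<15a/n$.

Otherwise it starts at a non-root node $z$ of $S$. Let $d$ be the bridge that enters $z$ from above, and let $A$ be the part of $S$ below $z$. By maximality, $p(A)\ge p(Q_v)>0$, so Lemma 7.1(4) applies at $z$. We claim that
$$p(Q_v)<\gamma:=30a/n+p_d.$$
Suppose not. Each bridge below $z$ has probability at most $p_d\le\gamma$. So both $A$ and $Q_v$ have an initial segment whose probability lies in $[\gamma,2\gamma]$. By Lemma 7.1(1) and (4), we have $\gamma<11a/\theta\le\frac{11}{72}$, and hence $4\gamma<\frac23$. Lemma 7.1(3), applied to the two segments, gives
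$$\gamma<\tfrac\gamma2+9\cdot\tfrac1{72}\cdot4\gamma=\gamma.$$
This contradiction proves the claim.

At most $\nu_d$ players $v$ have $Q_v$ starting at $z$. Also, $\nu_d>2\theta$ implies $\nu_d<2(\nu_d-\theta)$. By (2) and Lemma 7.1(2),
$$\sum_{e\in H\setminus S}p_e\nu_e=\sum_vp(Q_v)\le30a+2\sum_{d\in S}p_d(\nu_d-\theta)\le32a.$$

It follows that the positive terms of $\sum_ep_e(\nu_e-\theta)$ add up to at most $33a$. The whole sum equals $a$, so the negative terms add up to at least $-32a$. ∎

### Concentration and a Spare Target

Let $G$ be PS, and from now on put
$$k=\mu/\alpha,\qquad\theta=\mu-\alpha=(k-1)\alpha.$$
Call $G$ *costly* if $k\ge17000$. By Proposition 6.1, upper bounds on the price of anarchy only require bounding $k$ for costly graphs. Call a bridge *typical* if $|\nu_e-\mu|<131\alpha$. In a costly graph, typical bridges have $0.99\mu<\nu_e<1.01\mu$.

**7.3 Lemma.** *Let $G$ be costly.*

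1. *There is a chain $T$ of typical bridges with $p(T)\ge\frac18$.*
2. *We have $\alpha>\frac1{262}$, and some typical bridge $b$ has $p_b\ge1/(4200\alpha)$.*
3. *There is a bridge $f$ with $\nu_f>\theta$ for which one of the following holds.*

   *(A) $p_f<15\alpha/n$.*

   *(B) The bridge $f$ and a second bridge $e$ with $\nu_e\ge\nu_f$ descend from the same non-root node, and*
$$p_e<\alpha/\nu_e,\qquad p_f<15\alpha/n+18(\alpha/\nu_e)\,p_e.$$
4. *This bridge $f$ satisfies*
$$\frac{\exp(-133\beta/k)}{4200\alpha}\le p_f<\frac{15\alpha}n+\frac{18}{(k-1)^2}.\tag{5}$$

*Proof.* 1. Apply Lemma 7.2 with $a=\alpha$. By Markov's inequality, $|\nu_e-\theta|<130\alpha$ holds with probability at least $\frac12$. So the typical bridges have total probability at least $\frac12$.

The graph is also $a$-saturated for $a=131\alpha$, and $\mu-a\ge128a$. For this $a$, all typical bridges are heavy. Let $S$ be the root path that Lemma 7.2 provides for this $a$. The typical bridges outside $S$ have probability at most $32a/(\mu-a)\le\frac14$. Since $S$ consists of at most two chains, the typical bridges in one of them have probability at least $\frac18$. They form a chain $T$, because $\nu$ is monotone along chains.

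3\. We return to $a=\alpha$ and take a node of degree at least $3$ in $H$. If it is the root, apply Lemma 7.1(3) to the two least likely of three heavy bridges there. This gives (A). Otherwise two heavy bridges $e,f$ with $\nu_e\ge\nu_f$ descend from it. Then $p_f\le p_e<\frac1{72}$, and Lemma 7.1(3) and (4) give (B).

In both cases the upper bound in (5) follows. Since $n>3\theta$, it implies $p_f<\frac1{16}$.

2\. The values $\nu_e$ on $T$ are distinct integers in an open interval of length $262\alpha$. So some $b\in T$ has
$$p_b\ge\frac1{8(262\alpha+1)}.$$
Suppose that $262\alpha\le1$. Then $\nu_b$ is the only integer in that interval. Since $\nu_f$ exceeds the left end of the interval, we get $\nu_f\ge\nu_b$. So $p_f\ge p_b\ge\frac1{16}$, a contradiction. Hence $262\alpha>1$, and $p_b>1/(4192\alpha)$.

4\. It remains to prove the lower bound. We have $\nu_b/\nu_f<1+132/(k-1)\le\exp(133/k)$. By (1) and the monotonicity of $w$, this gives $p_f\ge p_b\exp(-133\beta/k)$. ∎

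**7.4 Corollary.** *Let $\alpha\le\sqrt n/600$, and let $G$ be costly with $k\ge200\beta$. Then $\beta>1$ and $k-1<550\,\alpha^{(\beta-1)/(2\beta)}$.*

*Proof.* By (5), $p_f\ge1/(8400\alpha)$. Hence $15\alpha/n\le1/(24000\alpha)<p_f/2$. So case (B) holds, and
$$p_f<36(\alpha/\nu_e)\,p_e.\tag{6}$$
Put $R=\nu_e/\theta>1$, so that $\nu_e/\alpha=(k-1)R$. By (1), $p_e\le R^\beta p_f$. Inserting this into (6) gives
$$k-1<36R^{\beta-1}.$$
Since $k\ge17000$, this forces $\beta>1$.

Inserting $p_e<\alpha/\nu_e$ into (6) instead gives $1/(8400\alpha)<36/((k-1)R)^2$. So $(k-1)R<550\sqrt\alpha$. Altogether,
$$(k-1)^\beta<36\big((k-1)R\big)^{\beta-1}<550^\beta\alpha^{(\beta-1)/2}.\qquad∎$$

## 8 Adversaries up to the Proportional One

### Bounding the Price of Anarchy

Section 7 used only (Add). We now use (Del) to show that the part of the graph below $T$ is a tree. Its many small bridges lower the expected damage.

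**8.1 Lemma.** *If $\beta\le1$ and $G$ is costly, then $k=O(\alpha^{\beta/(2-\beta)})$.*

*Proof.* Let $D$ be the set of players below the lowest bridge of the chain $T$ from Lemma 7.3, and put $N=|D|$. For $v\in D$, we use (2) and $n>3\theta$ to get
$$I_v\ge\mu+h(T)\ge\mu+\tfrac18(n-2\mu-262\alpha)>\mu+\tfrac18(\mu-265\alpha)>\mu+131\alpha>N.$$

Suppose that a node within $D$ has more than one player. Let $v$ be the player of that node who is incident with the bridge above it, and let her delete a link inside the node. The graph stays connected, and any new bridges lie inside that node. None of them separates $v$ from $V\setminus D$, so each has relevance less than $N<I_v$ for her.

Her new disconnection cost is a weighted average of $I_v$ and these relevances. It has not increased, and she saves $\alpha$. This contradicts (Del). Hence $D$ induces a tree, all of whose links are bridges of $G$.

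List the players of this tree so that each comes after all her descendants. The bridge above the $i$-th player has $\nu_e\le i$. Since $\mu>17000/262>64$, this gives at least $\lfloor N/2\rfloor\ge\mu/3$ bridges with $\nu_e\le N/2\le\theta-\mu/3$. Each has probability at least $p_b/w(\nu_b)\ge(2\mu)^{-\beta}/(4200\alpha)$. Lemma 7.2 with $a=\alpha$ yields
$$65\alpha\ge\frac{\mu^2}9\cdot\frac{(2\mu)^{-\beta}}{4200\alpha}.$$
Thus $\mu^{2-\beta}=O(\alpha^2)$, which is the claim. ∎

### A Matching Construction

**8.2 Proposition.** *Let $0\le\beta\le2$ and $\alpha\ge150\sqrt n$. Let $s$ be an integer with $\alpha\le s\le n/100$ and $s^{2-\beta}\le(\alpha/400)^2$. Then there is a PNE with $\mu\ge s$.*

*Proof.* Put $\ell=\lceil\alpha/4\rceil\le s$ and $j=\lfloor\alpha^2/(20000n)\rfloor$. Then $\alpha^2/(40000n)\le j\le s$.

Take a player $r$ and an $(\ell,s)$-broom at $r$, with handle $S$. There remain $M=n-s-\ell\ge0.98n$ players. Split them into $N=\lfloor M/(17s)\rfloor\ge5$ groups with between $17s$ and $34s$ players each. Turn each group into a cycle joined to $r$ by a path with $j$ links, which we call a *side path*.

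Each cycle has length at least $16s$. The root is $\{r\}$, and the bridges of the side paths have $16s\le\nu_e\le34s$. Also,
$$N-2\ge\tfrac35N\ge\tfrac35\cdot\frac{0.98n}{34s}\ge\frac n{60s}.$$

*Adding links.* By (1), a chain disjoint from $S$ has probability at most
$$\frac{j\,w(34s)}{\ell\,w(s)}\le\frac{4\cdot34^2\,j}\alpha\le\frac\alpha{4n}.$$
By (2), the bridges outside $S$ therefore contribute at most $\alpha/4$ to $\mu$. So $\mu\le s+\ell-1+\alpha/4\le s+\alpha/2$.

Any path $P$ avoids at least $N-2$ side paths. The only bridges with $\nu_e<s$ are the $s-1$ pendant ones. Since $w(16s)\ge s^\beta$,
$$\sum_{e\notin P}w(\nu_e)(\nu_e-s)\ge(N-2)\,j\,s^\beta\cdot15s-s^2\ge\frac{\alpha^2s^\beta}{160000}-s^2\ge0.$$
Thus $\mu_P\ge s$ for every path $P$, and in particular $\mu\ge s$. Lemma 5.2 gives (Add).

*Deleting links.* A player who deletes a bridge, or two cycle links, disconnects the graph. So let $v$ delete one link of a cycle of length $L\ge16s$. Before the deletion, $I_v\le\mu+\alpha/4\le2s$.

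The cycle turns into two chains, one possibly empty. Their $\nu$-values are $1,\dots,x$ and $1,\dots,y$, where $x+y=L-1$. The plain average of these values is at least $L/4\ge4s$. Since $w$ is nondecreasing and $\mathrm{rel}(e,v)\ge\nu_e$, the weighted average of the relevances of the new bridges is also at least $4s$.

At least $12s$ new bridges have $\nu_e\ge2s$, so the new bridges have total weight at least $12s\,w(2s)$. In the old graph, the broom has weight at most $2s\,w(2s)$, and the side paths have probability at most $N\alpha/(4n)<\frac12$. So the old total weight is at most $4s\,w(2s)$.

The new bridges thus receive more than half of the probability. The new disconnection cost of $v$ is at least $\frac12(I_v+4s)\ge I_v+s\ge I_v+\alpha$. This proves (Del\*). ∎

**8.3 Theorem.** *Let $0\le\beta\le1$.*

1. *If $\alpha\le\sqrt n/600$, then the price of anarchy is $\Theta(1)$.*
2. *If $\alpha\ge150\sqrt n$, then it is $\Theta\big(1+\min\{\alpha^{\beta/(2-\beta)},n/\alpha\}\big)$. The upper bound holds for all $\alpha>0$.*

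*Proof.* In the first range, Corollary 7.4 shows that no PS graph is costly. The upper bound in part 2 follows from Lemma 8.1 and Proposition 6.1.

For the lower bound, put $x=\min\{n/100,(\alpha/400)^{2/(2-\beta)}\}$. The claimed bound is $\Theta(1+x/\alpha)$. If $\lfloor x\rfloor<\alpha$, this is a constant and there is nothing to prove. Otherwise apply Proposition 8.2 with $s=\lfloor x\rfloor$. ∎

## 9 Adversaries beyond the Proportional One

We need two more constructions. The first gives bounds that are uniform in $\beta$.

**9.1 Proposition.** *Let $\alpha\ge2$, and let $s$ be an integer with $\alpha\le s\le n/8$. Suppose that*
$$\frac{\beta\alpha}{24s}\ge\ln\frac{16n}{\alpha^2}\qquad\text{and}\qquad\alpha(s/2)^\beta>4ns.$$
*Then some tree with $\mu\ge3s/4$ is a PNE.*

*Proof.* Put $\ell=\lfloor\alpha/2\rfloor+1$. Then $\alpha/2\le\ell\le s$ and $\alpha/4\le\ell-1\le\alpha/2$. To a player $r$, attach an $(\ell,s)$-broom with handle $S$, three $(1,s)$-brooms, and all remaining players as leaves. The root is $\{r\}$, and $\mu\le s+\alpha/2$. Every deletion disconnects the graph, so we only have to check the hypotheses of Lemma 5.2.

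For $s\le x\le2s\le n/4$, the derivative of $\ln(x(n-x))$ is at least $1/(3s)$. So $w(s+i)\ge w(s)\exp(\beta i/(3s))$ for $0\le i<\ell$. By convexity, the weight of $S$ is at least
$$\ell\,w(s)\exp\Big(\frac{\beta(\ell-1)}{6s}\Big)\ge\frac\alpha2\,w(s)\exp\Big(\frac{\beta\alpha}{24s}\Big)\ge\frac{8n}\alpha\,w(s).$$
A chain disjoint from $S$ has weight at most $2w(s)$, and hence probability at most $\alpha/(4n)$.

Any path $P$ avoids one of the three short handles. There are fewer than $n$ pendant bridges, and all other bridges have $\nu_e\ge s$. Therefore
$$\sum_{e\notin P}w(\nu_e)\big(\nu_e-s+\tfrac\alpha4\big)\ge\tfrac\alpha4\,w(s)-ns>0.$$
So $\mu_P>s-\alpha/4\ge\mu-3\alpha/4$. Taking $P=\emptyset$ gives $\mu\ge3s/4$. ∎

The second construction realizes case (B) of Lemma 7.3. The players behind the spare target are also exposed to a path higher up. A bypass would make that path more likely to be hit, and for $\beta>1$ this can outweigh their gain.

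**9.2 Proposition.** *Fix $\beta>1$. Put $\rho=1/(2\beta)$ if $\beta>\frac43$, and $\rho=\beta-1$ otherwise. If $n$ is large enough and $n^{1/3}\le\alpha\le\sqrt n$, then there is a PNE with $\mu/\alpha=\Omega(\alpha^{\rho(\beta-1)})$.*

*Proof.* Asymptotic notation in this proof refers to $n\to\infty$, uniformly in $\alpha$. Put
$$\delta=\frac{2^{-\beta}}{200},\qquad R=\alpha^\rho,\qquad s=\lceil\delta\alpha R^{\beta-1}\rceil,\qquad\ell=\lceil\alpha/4\rceil,\qquad x=\frac{\alpha^2}{100sR^{\beta+1}},\qquad j=\lceil x\rceil.$$
Both choices of $\rho$ satisfy $\rho\le1/(2\beta)$ and $\rho<(\beta-1)(1+\rho(\beta-1))$. For $\rho=1/(2\beta)$, the second inequality is equivalent to $\beta>\frac43$. It follows that
$$R\to\infty,\qquad R^{2\beta}\le\alpha,\qquad R=o(s^{\beta-1}),\qquad\alpha=o(s),\qquad Rs=O(n^{3/4}).$$
Moreover, $x\sim\alpha/(100\delta R^{2\beta})$. For large $n$ we therefore have $2\le x$ and $j+1\le2x\le\alpha$.

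*The graph.* Join a player $r$ to a player $z$ by a path with $j$ links, called the *stem*. Attach a $(1,2s)$-broom to $z$, and call its handle $f$. Join $z$ to a new player $y$ by a link $e$. To $y$, attach $\lceil Rs\rceil$ leaves and an $(\ell,s)$-broom with handle $S$. The remaining $n-o(n)$ players form a cycle through $r$. This cycle is the root.

*The weights.* All bridges have $\nu=o(n)$, so $w(\nu)\sim\nu^\beta$.

- The handle $S$ has weight $\sim\alpha s^\beta/4$.
- The stem and $e$ have $\nu\sim Rs$. Their total weight is at most $(1+o(1))\,2x(Rs)^\beta=o(\alpha s^\beta)$.
- The bridge $f$ has weight $\sim(2s)^\beta$.
- There are $O(Rs)=o(s^\beta)$ pendant bridges.

Hence $W\sim\alpha s^\beta/4$. The stem and $e$ contribute at most $(1+o(1))\,2x(Rs)^{\beta+1}/W\sim0.08\alpha$ to $\mu$. The bridge $f$ contributes $O(s/\alpha)=o(\alpha)$, and the pendant bridges contribute at most $1$. The handle $S$ contributes at most $s+\alpha/4$. So $\mu\le s+\alpha/2$.

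Any path $P$ avoids one of the three bridges at $z$, and each of these has $\nu\ge2s$. Only pendant bridges have $\nu<s$. So
$$\sum_{d\notin P}w(\nu_d)(\nu_d-s)\ge s^{\beta+1}-s\cdot o(s^\beta)>0.$$
Thus $\mu_P\ge s$. In particular, $\mu\ge s$ and $\mu-\mu_P\le\alpha/2$.

*Adding links.* We use (3). A pendant bridge contributes at most $n/W=O(\alpha^{2-\beta})=o(\alpha)$ to $h$, since $n\le\alpha^3$. So if $A$ or $A'$ is empty or is a single pendant bridge, then $g(u,v)\le\alpha/2+o(\alpha)<\alpha$.

Otherwise both chains start at $z$, the only node from which two non-pendant bridges descend. Say $f\in A$ and $e\in A'$. Then $Z$ is the stem, and
$$h(A)\le np_f+o(\alpha),\qquad h(Z)\sim n\,p(Z),\qquad p(Z)\sim\frac{4jR^\beta}\alpha\ge\frac\alpha{25Rs}.$$
Since $p_e/p_f\sim(R/2)^\beta$, we obtain
$$\frac{h(Z)\,p_e}{np_f}\ge(1-o(1))\frac{\alpha R^{\beta-1}}{25\cdot2^\beta s}=8-o(1).$$
So the term subtracted in (3) exceeds $np_f$. Again $g(u,v)\le\alpha/2+o(\alpha)<\alpha$.

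*Deleting links.* The only deletion that keeps the graph connected is that of a single cycle link. It is made by a player with disconnection cost $\mu=o(n)$. Afterwards, at least $n/4$ of the $n-1$ bridges have $\nu\ge n/4$. Since $w$ is nondecreasing, they have probability at least $\frac14$. Her disconnection cost becomes at least $n/16>\mu+\alpha$.

The graph is therefore a PNE, and $\mu/\alpha\ge\delta R^{\beta-1}$. ∎

**9.3 Theorem.** *Let $\beta>1$.*

1. *If $\alpha\ge150\sqrt n$, then the price of anarchy is $\Theta(1+n/\alpha)$.*
2. *If $\alpha\le\sqrt n/600$, then it is $O\big(\beta+\alpha^{(\beta-1)/(2\beta)}\big)$.*
3. *Let $\beta$ be fixed and $n^{1/3}\le\alpha\le\sqrt n/600$. Then it is $\Theta(\alpha^{(\beta-1)/(2\beta)})$ if $\beta>\frac43$, and $\Omega(\alpha^{(\beta-1)^2})$ otherwise.*

*Proof.* The upper bound in part 1 is Proposition 6.1. For the lower bound, put $s=\lfloor n/100\rfloor$. We may assume $s\ge\alpha$, since otherwise $n/\alpha=O(1)$.

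If $\beta\le2$, then $s^{2-\beta}\le s\le(\alpha/400)^2$, and Proposition 8.2 applies. If $\beta\ge2$, then Proposition 9.1 applies, because $\ln(16n/\alpha^2)<0$ and $\alpha(s/2)^\beta\ge\alpha^2s/4>4ns$.

Part 2 follows from Corollary 7.4. Part 3 follows from part 2 and Proposition 9.2. ∎

## 10 Approaching the Smart Adversary

Once $\beta$ is logarithmic in $n$, case (B) of Lemma 7.3 becomes impossible.

**10.1 Theorem.** *Let $\beta\ge5\ln n$ and $2\le\alpha\le\sqrt n/600$. Then the price of anarchy is*
$$\Theta\Big(1+\min\Big\{\frac n\alpha,\frac\beta{\ln(n/\alpha^2)}\Big\}\Big).$$

*Proof.* Let $G$ be costly, and suppose that case (B) holds. The bridge $d$ directly above $e$ and $f$ satisfies $n/2\ge\nu_d>2\theta>1.9\nu_b$. For $0<x\le n/3.8$ we have
$$\frac{1.9x(n-1.9x)}{x(n-x)}\ge\frac54.$$
Hence $p_d\ge(5/4)^\beta p_b\ge n/(4200\alpha)$. This exceeds $1$, since $n>3\theta$, and we have a contradiction.

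So case (A) holds. With (5) and $n/\alpha^2\ge360000$, it gives
$$\exp(133\beta/k)>\frac n{63000\alpha^2}\ge\Big(\frac n{\alpha^2}\Big)^{1/8}.$$
Thus $k=O(\beta/\ln(n/\alpha^2))$. Proposition 6.1 completes the upper bound.

For the lower bound, put
$$s=\Big\lfloor\min\Big\{\frac n8,\frac{\beta\alpha}{24\ln(16n/\alpha^2)}\Big\}\Big\rfloor.$$
The claimed bound is $\Theta(1+s/\alpha)$, so we may assume $s\ge3\alpha\ge6$. Then $(s/2)^\beta\ge n^5$, and Proposition 9.1 applies. ∎

We can now answer the opening question for the worst link cost and every accuracy.

**10.2 Theorem.** *The supremum of the price of anarchy over all $\alpha>0$ is*
$$\Theta(n^{\beta/2})\quad\text{if }0\le\beta\le1,\qquad\qquad\Theta\Big(\min\Big\{n,\ \sqrt n+\frac\beta{\ln(2+\beta/\sqrt n)}\Big\}\Big)\quad\text{if }\beta>1.$$

*Proof.* Let $\beta\le1$. For all $\alpha$ we have $\min\{\alpha^{\beta/(2-\beta)},n/\alpha\}\le n^{\beta/2}$. This is attained up to a constant factor at $\alpha=150n^{1-\beta/2}\ge150\sqrt n$. So Theorem 8.3 gives the claim.

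Now let $\beta>1$. Put $\tau=\beta/\sqrt n$ and $y=\tau/\ln(2+\tau)$. The claimed order is $\min\{n,(1+y)\sqrt n\}$.

*Upper bound.* Let $G$ be costly. From $\alpha>\frac1{262}$ and $\mu\le n/2$ we get $k<131n$. Inserting $\alpha\le n/(2k)$ into (5) gives
$$\exp(-133\beta/k)<\frac{63000\alpha^2}n+\frac{75600\alpha}{(k-1)^2}<\frac{16000n}{k^2}.$$
Put $x=k/\sqrt n$. If $x\ge200$, then $x^2/16000\ge x^{1/6}$, and the last display yields $x\ln x<798\tau$. So either $x\le\max\{200,\sqrt{2+\tau}\}$ or $x<1596y$. In both cases $x=O(1+y)$.

*Lower bound.* Theorem 9.3(1) at $\alpha=150\sqrt n$ gives $\Omega(\sqrt n)$. This suffices if $y\le600$ or $\sqrt n\le1200$.

Otherwise $\tau\ge y>600$, so $\beta\ge5\ln n$. Take $\alpha=\max\{2,\sqrt n/y\}$, which lies in the range of Theorem 10.1. Then
$$\frac n\alpha=\min\Big\{\frac n2,\ y\sqrt n\Big\},\qquad\frac\beta{\ln(n/\alpha^2)}\ge\frac\beta{2\ln y}\ge\frac{y\sqrt n}2,$$
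and that theorem gives the claim. ∎

Thus the proportional adversary already causes a worst-case price of anarchy of order $\sqrt n$, and no exponent up to $\sqrt n$ causes a higher order. The order $n$ known for the smart adversary is reached exactly when $\beta=\Omega(n\log n)$.
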